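# Cobb-Douglas economies on which the $(2^{n+1}-2)$-ray algorithm needs $n^{\Omega(n)}$ steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doup, van der Laan and Talman compared three simplicial algorithms on the V-triangulation of the price simplex: the $(n+1)$-ray algorithm and two versions of their $(2^{n+1}-2)$-ray algorithm. For every interior starting point and every grid size $m^{-1}$, $m\ge 2$, we construct a Cobb-Douglas exchange economy with $n+1$ commodities on which all three need at least $n^{(1/5-o(1))n}$ pivot steps. The economy depends on the starting point and on $m$. For fixed $m$ the bound is best possible up to the constant in the exponent. For each fixed $m\ge2$ we also prove that it is PPAD-hard to find, by any method, a complete simplex of a Cobb-Douglas economy in the V-triangulation around the barycenter. The exact equilibrium of such an economy solves a system of linear equations, so the difficulty is created by the piecewise linear approximation.

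Keywords: excess demand, gross substitutability, V-triangulation, vector labelling, worst case

## 1. Introduction

An equilibrium of a pure exchange economy with $n+1$ commodities is a zero of its excess demand function $z$ on $S^n=\{x\in R^{n+1}_+\mid \sum_j x_j=1\}$. Simplicial algorithms work with the piecewise linear approximation $\bar z$ of $z$ on a triangulation. Doup, van der Laan and Talman (1984), henceforth DLT, use the V-triangulation of Doup and Talman (1984), which is determined by an interior starting point $v$ and a grid size $m^{-1}$. They compare three algorithms. Each follows from $v$ a polygonal path of points $x$ such that, for all $j\in I_{n+1}=\{1,\dots,n+1\}$,

$$
\begin{aligned}
x_j/v_j&=\max_h x_h/v_h &&\text{if } \bar z_j(x)>\beta(x),\\
x_j/v_j&=\min_h x_h/v_h &&\text{if } \bar z_j(x)<\beta(x).
\end{aligned}\tag{1.1}
$$

The algorithms differ in the rule for $\beta$.

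1. The $(n+1)$-ray algorithm of Doup and Talman has $\beta(x)=\max_h\bar z_h(x)$.
2. The $(2^{n+1}-2)$-ray algorithm with labelling on $z$ has $\beta(x)=0$.
3. The $(2^{n+1}-2)$-ray algorithm with labelling on the relative excess demand has $\beta(x)=\sum_h\bar z_h(x)/(n+1)$.

In the experiments of DLT all three need at most a few hundred function evaluations, and the additional rays tend to help. We ask whether such efficiency can be guaranteed on a well-behaved class of economies, for these rays or for any others.

For general functions it cannot. Hirsch, Papadimitriou and Vavasis (1989) gave an exponential lower bound for all fixed point methods based on function evaluations. The closest earlier result is that of Todd (1982), who used an example of Murty (1978) to force exponentially many steps of piecewise linear homotopy algorithms on affine functions. For affine functions the approximation is exact. Among economies, hardness is known when there are strong complementarities, as for certain CES utilities [see Chen, Paparas and Yannakakis (2017)].

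Cobb-Douglas economies lie at the opposite extreme. Their equilibria are found by solving linear equations [see Eaves (1985)]. When the data are positive, gross substitutability holds and the tatonnement process converges [Arrow, Block and Hurwicz (1959)]. Gross substitutability also tames the price adjustment process of van der Laan and Talman (1987), which is (1.1) with $\beta=0$ and with $z$ in place of $\bar z$: a market that has been cleared stays cleared [see Herings (1997)]. Since the clearing conditions of a Cobb-Douglas economy are linear, this process then consists of at most $n$ line segments.

We show that the simplicial paths can behave quite differently. For $n=5N+R+3$, every interior $v$ and every $m\ge2$, there is a Cobb-Douglas economy with positive data on which all three algorithms make at least $R^N$ pivot steps. With 104 commodities this gives more than $9\cdot10^{20}$ steps. For large $n$ it gives $n^{(1/5-o(1))n}$ steps, while for fixed $m$ a run through all simplices would take only $n^{(1+o(1))n}$. We also show that for each fixed $m\ge 2$, with $v$ the barycenter, finding a complete simplex is PPAD-hard. So, unless PPAD is solvable in polynomial time, no other choice of rays on this triangulation gives a polynomial algorithm that ends in a complete simplex.

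The cause is that interpolation on the V-triangulation does not preserve substitutability. If the relative price of $c$ lies between those of $a$ and $b$, raising it can lower $\bar z_a$, even when $z_a$ does not depend on the price of $c$. From this effect we build a switch that compares two prices exactly, and we then connect switches in series. Multiplying the number of oscillations at each stage is a familiar idea [see Klee and Minty (1972), Mairal and Yu (2012)]. Here a stage of five commodities multiplies it by $R$, because all stages share the same $R+2$ auxiliary commodities.

Section 2 computes $\bar z$ near $v$ and reduces (1.1) to a system of inequalities. Section 3 describes the switches. The bound on the number of steps is proved in section 4, and the hardness result in section 5.

## 2. The piecewise linear approximation near the starting point

Fix $m\ge2$ and an interior point $v$ of $S^n$. Number the commodities so that $v_1\ge\dots\ge v_{n+1}$, and let $e=(1,\dots,1)^T$.

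**Definition 2.1.** Let $\beta$ be given by one of the three rules. A point $x\in S^n$ is *admissible* if it satisfies (1.1). An admissible point is *terminal* if $\bar z(x)\ge\beta(x)e$, or if rule 2 is used and $\bar z(x)\le0$. A simplex is *complete* if it contains a point at which all components of $\bar z$ are equal.

Under rules 1 and 3 the terminal points are exactly those at which all components of $\bar z$ are equal. Under rule 2 the definition expresses the stopping criterion at the end of section 3 of DLT. For the lower bound we need only two facts about the algorithms. A pivot step traces a line segment of admissible points, and in the interior of $S^n$ an algorithm stops only at a terminal point. The way ties are broken plays no role.

For nonempty $K\subset I_{n+1}$ put

$$
v(K)=\sum_{j\in K}v_j,\qquad \theta(K)=\frac1{(m-1)v(K)},\qquad \rho(K)=\frac1{1+\theta(K)} .
$$

The function $\rho$ is strictly increasing with respect to inclusion, and

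$$
(1-m^{-1})\,v(K)\le\rho(K)\le 1-m^{-1}.\tag{2.1}
$$

Let $p_j(K)=v_j/v(K)$ for $j\in K$ and $p_j(K)=0$ otherwise, and let $y(K)=v+m^{-1}(p(K)-v)$. Definitions 2.2 and 2.3 of DLT give the following properties of the triangulation.

- **(V1)** Each simplex has an ordering of the commodities along which $x_j/v_j$ is nonincreasing at all its points. At each grid point other than $v$ we have $\min_j x_j/v_j\le1-m^{-1}$.
- **(V2)** The simplices with vertex $v$ are the convex hulls of $v,y(K_1),\dots,y(K_t)$, where $K_1\subsetneq\dots\subsetneq K_t$ are nonempty proper subsets of $I_{n+1}$. Their union is $X=\{x\in S^n\mid x\ge(1-m^{-1})v\}$.

We use the coordinates $u_j=m x_j/((m-1)v_j)$. At $y(K)$ they equal $1+\theta(K)$ for $j\in K$ and $1$ for $j\notin K$.

Let $(C_{jk})$ be a nonnegative matrix of order $n+1$ without zero columns. Suppose that consumer $k$ owns $\omega_k=\sum_j v_jC_{jk}/v_k$ units of commodity $k$ and spends the fixed share $v_jC_{jk}/(v_k\omega_k)$ of his income on commodity $j$. This is a Cobb-Douglas economy. Its excess demand is

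$$
z_j(x)=z_j(v)+\sum_k C_{jk}\Big(\frac{u_k}{u_j}-1\Big),\qquad z_j(v)=\sum_kC_{jk}-\omega_j .\tag{2.2}
$$

Cobb-Douglas demand is not finite on the boundary of $S^n$. At boundary grid points we allow any finite labels that give commodities with price zero a larger excess demand than commodities with positive price. An example is $z_j(x)=1-x_j/x^Tx$. Blending this function with (2.2) near the boundary gives a continuous excess demand function in the sense of DLT, without changing the labels of interior grid points.

**Lemma 2.2.** For $x\in X$ and $j\in I_{n+1}$,

$$
\bar z_j(x)=z_j(v)+\sum_{k:\,u_k\ge u_j}C_{jk}(u_k-u_j)-\sum_{k:\,u_k<u_j}C_{jk}\int_{u_k}^{u_j}\rho(\{h\mid u_h>t\})\,dt.\tag{2.3}
$$

Proof. By (V2), write $x=\lambda_0v+\sum_K\lambda_Ky(K)$, with $K$ running through a chain. Then $\{h\mid u_h>t\}=K$ on an interval of length $\lambda_K\theta(K)$. At $y(K)$ the term $u_k/u_j-1$ equals $\theta(K)$ if $K$ contains $k$ but not $j$. It equals $-\theta(K)\rho(K)$ if $K$ contains $j$ but not $k$, and zero otherwise. Averaging (2.2) with the weights $\lambda_0,\lambda_K$ gives (2.3). □

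If $\rho$ were constant, $\bar z_j$ would be nondecreasing in each $u_h$, $h\ne j$. The constructions below exploit the fact that it is not. Commodity $n+1$ will serve as a reference, and we design the relations among the other $n$.

**Definition 2.3.** A *network* consists of a vector $q\in R^n$ and a nonnegative $n\times n$ matrix $C$ such that

$$
\sum_{j\le n}v_jC_{jk}\le v_k\Big(1+\sum_{j\le n}C_{kj}\Big),\qquad k\in I_n.\tag{2.4}
$$

Put $P=1+\max_j|q_j|$ and $\delta=v_{n+1}/(4mP)$. The *economy of the network* is given by (2.2), where $C_{n+1,n+1}=0$ and, for $k\in I_n$,

$$
C_{k,n+1}=1,\qquad v_{n+1}C_{n+1,k}=v_k\Big(1+\sum_{j\le n}C_{kj}+\delta(P-q_k)\Big)-\sum_{j\le n}v_jC_{jk}.
$$

By (2.4), $C_{n+1,k}>0$ for $k\in I_n$. From (2.2) and Walras' law we obtain

$$
z_k(v)=\delta(q_k-P)<0\ \ (k\in I_n),\qquad |z_j(v)|<\frac1{2m}\ \ (j\in I_{n+1}).\tag{2.5}
$$

In the rest of this section $z$ belongs to the economy of a network, and $\beta$ is given by any of the three rules.

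**Lemma 2.4.** Every admissible point has $x_j>(1-m^{-1})v_j$ for all $j$. Moreover, a complete simplex exists.

Proof. Suppose that $x$ is admissible and $\min_jx_j/v_j\le1-m^{-1}$. By (V2), $v$ is not a vertex of the smallest simplex containing $x$. Let $j$ be the first and $k$ the last commodity in the ordering (V1) of this simplex. At each of its interior vertices $y$, (2.2) gives

$$
z_k(y)-z_k(v)\ge \frac{u_{n+1}}{u_k}-1,\qquad z_j(y)-z_j(v)\le\frac{u_{n+1}}{u_j}-1 .
$$

These inequalities also hold if $j$ or $k$ is $n+1$. Since $u_{n+1}\ge u_k$ and $u_k/u_j\le1-m^{-1}$, the two right-hand sides differ by at least $m^{-1}$. So $z_k(y)>z_j(y)$ by (2.5). At a boundary vertex the same holds by our convention. Hence $\bar z_k(x)>\bar z_j(x)$. But $x\ne v$, so (1.1) requires $\bar z_j(x)\ge\beta(x)\ge\bar z_k(x)$, a contradiction.

By Brouwer's theorem $\bar z$ has a stationary point on $X$, that is, a point $x\in X$ with $(x'-x)^T\bar z(x)\le0$ for all $x'\in X$. At this point $\bar z_j(x)<\max_h\bar z_h(x)$ implies $x_j=(1-m^{-1})v_j$. So $x$ is admissible for rule 1, and by the first part all components of $\bar z(x)$ are equal. □

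In particular, the algorithms never use a boundary label. For $w\in R^n$ and real $s,t$ define

$$
\rho_w(t)=\rho\big(\{n+1\}\cup\{j\in I_n\mid w_j>t\}\big),\qquad
D_w(s,t)=\begin{cases}t-s,& s\le t,\\[2pt] -\int_t^s\rho_w ,& s>t,\end{cases}
$$

$$
T_j(w)=q_j+\sum_{k\le n}C_{jk}D_w(w_j,w_k),\qquad j\in I_n .
$$

The number $D_w(s,t)$ has the sign of $t-s$, and it satisfies $D_w(s,t)\ge t-s$ and $|D_w(s,t)|\le|t-s|$. As a function of $s$ it is decreasing, with Lipschitz constant 1.

We call $w$ a *state* if $w_j\ge T_j(w)$ for all $j\in I_n$, with equality whenever $w_j>\min_h w_h$.

**Lemma 2.5.** Let $x$ be admissible and put

$$
w_j=P+\delta^{-1}\big(u_j-u_{n+1}+\beta(x)\big),\qquad j\in I_n.\tag{2.6}
$$

Then $w$ is a state. If $x=v$, all $w_j$ are positive. If $x$ is terminal, then $w=T(w)$.

Proof. By lemma 2.4, $x\in X$. We first show that

$$
v^T\bar z(x)\ge0.\tag{2.7}
$$

It suffices to check the grid points of $X$. At $v$ equality holds. At $y=y(K)$, with $\theta=\theta(K)$, Walras' law gives

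$$
v^Tz(y)=-\theta\sum_{j\in K}v_jz_j(y)=\frac{\theta}{1+\theta}\sum_{j\notin K}v_jz_j(y).
$$

If $n+1\notin K$, then $z_j(y)\le z_j(v)<0$ for $j\in K$. If $n+1\in K$, then $z_j(y)\ge z_j(v)+\theta>0$ for $j\notin K$, since $\theta>m^{-1}$. This proves (2.7).

Next suppose that $\bar z_k(x)<0$ for all $k\in I_n$. As $v_{n+1}$ is the smallest component of $v$, (2.7) gives $\sum_{h=1}^{n+1}\bar z_h(x)\ge0$. So under each of the three rules,

$$
\bar z_k(x)<0\text{ for all }k\in I_n\quad\text{implies}\quad\beta(x)\ge0.\tag{2.8}
$$

Let $x\ne v$. By (2.3) and (2.5), each $j\in I_n$ with $u_j$ maximal has $\bar z_j(x)<0$. If such a $j$ existed, (1.1) would give $\beta(x)\le\bar z_j(x)<0$, and $\bar z_k(x)\le\beta(x)$ for all $k$ with $u_k$ not maximal. This contradicts (2.8). Hence $u_{n+1}$ is the only maximal coordinate. By (1.1), $\bar z_j(x)\le\beta(x)$ for $j\in I_n$, with equality unless $u_j$ is minimal. The last statement also holds for $x=v$, where all $u_j$ are equal and $\beta(v)\ge0$ by (2.8). In that case $w_j\ge P$.

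Since $u_{n+1}$ is maximal, (2.3) and (2.5) can be written as

$$
\beta(x)-\bar z_j(x)=\delta\,(w_j-T_j(w)),\qquad j\in I_n .
$$

So $w$ is a state. If $\bar z(x)\ge\beta(x)e$, then $w=T(w)$. If $\beta=0$ and $\bar z(x)\le0$, then $\bar z(x)=0$ by (2.7), and again $w=T(w)$. □

The notion of a state does not involve $\beta$. This is why one economy will serve for all three algorithms.

## 3. The description of the switches

Let $N\ge1$ and $n\ge5N+1$. We call the elements of $U=\{1,\dots,n-3N-1\}$ *upper* commodities. The next $3N$ commodities are named $a_1,b_1,c_1,\dots,a_N,b_N,c_N$, in this order, and we write $a_{N+1}=n$. We choose $2N$ distinct upper commodities $f_i,f_i'$, $i=1,\dots,N$, called *sensors*. Switch $i$ will compare $w_{f_i}$ with $w_{f_i'}$ and report the outcome in $w_{a_i}$.

Put

$$
\varepsilon=v_{n+1}/100,\qquad \rho_-=\rho(U\cup\{n+1\}),\qquad\rho_+=1-m^{-1}.
$$

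By (2.1), $\varepsilon\le\rho_-/50$. For $i=1,\dots,N$ let

$$
K_i=U\cup\{n+1\}\cup\{a_h,b_h,c_h\mid h<i\}\cup\{a_i\},
$$

$$
\rho_i=\rho(K_i),\qquad \kappa_i=\rho(K_i\cup\{c_i\})-\rho_i>0,\qquad \mu_i=v_{b_i}/v_{a_i}\le1,
$$

$$
B_i=\frac{2+\mu_i\rho_i}{\mu_i\kappa_i},\qquad \nu_i=\frac1{\mu_i\kappa_i(B_i+1)}<\frac12 .
$$

Finally, let $H=2+\max_iB_i$, let $\ell_i=-3Hi$ for $i=1,\dots,N+1$, and let $Q=2|\ell_{N+1}|$.

| $j$ | $q_j$ | nonzero entries in row $j$ of $C$ |
|---|---|---|
| $a_i$ | $2\ell_i+2+\mu_i\rho_i(B_i+1)$ | $C_{a_ib_i}=\mu_i(B_i+1),\quad C_{a_if_i}=1$ |
| $b_i$ | $\ell_i-B_i$ | $C_{b_ia_i}=B_i$ |
| $c_i$ | $\ell_i/(1-\nu_i)$ | $C_{c_if_i'}=\nu_i/(1-\nu_i)$ |
| $n$ | $\ell_{N+1}$ | none |

Table 1. The data of the commodities in $I_n\setminus U$, where $i=1,\dots,N$.

All values $q_j$ in table 1 lie in $[-Q,-3H]$.

**Definition 3.1.** A *switching network* is a pair $(q,C)$, $C\ge0$, which agrees with table 1 and has the following two properties for each $j\in U$. First, $C_{jk}>0$ only if $k$ is one of $a_1,\dots,a_{N+1}$ or is an upper commodity that is not a sensor. Second,

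$$
|q_j|+2Q\sum_{k\le n}C_{jk}\le\varepsilon.\tag{3.1}
$$

A switching network satisfies (2.4). For $k=b_i$ both sides equal $v_{b_i}(B_i+1)$, and for $k=c_i$ the left side is zero. For a sensor the left side is at most $v_{a_i}\le v_k$. In each remaining column the upper rows contribute at most $\varepsilon\le v_k$. The only other contribution occurs for $k=a_i$, $i\le N$, and is $v_{b_i}B_i\le v_{a_i}C_{a_ib_i}$.

The *outputs* of a state $w$ are the numbers $\xi_i=w_{a_i}-\ell_i$, $i=1,\dots,N+1$.

**Lemma 3.2.** Let $w$ be a state of a switching network, and suppose that $\tau=\min_jw_j\le\ell_{N+1}+1$. Then

(a) $w_j=T_j(w)$ for $j\ne n$, and $|w_j|\le\varepsilon$ for $j\in U$;

(b) $w_n=\tau$ and $0\le\xi_{N+1}\le1$;

(c) for $i=1,\dots,N$ we have $-\varepsilon\le\xi_i\le1+\varepsilon$, and

$$
\xi_i\ge1-\varepsilon\ \text{ if }w_{f_i}>w_{f_i'},\qquad \xi_i\le\varepsilon\ \text{ if }w_{f_i}<w_{f_i'} .
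$$

Proof. If $w_j=\tau$, then $\tau\ge T_j(w)\ge q_j\ge-Q$. If $w_j$ is maximal, then either $w_j=\tau$ or $w_j=T_j(w)\le q_j\le Q$. So $|w_j|\le Q$ for all $j$. For $j\in U$, (3.1) now gives $|T_j(w)|\le\varepsilon$. Hence $w_j\ge-\varepsilon>\tau$, so that $w_j=T_j(w)$ and $|w_j|\le\varepsilon$.

Consider switch $i$, and omit the index $i$ except in $\rho_i$ and $K_i$. From $w\ge T(w)$ and $D_w(s,t)\ge t-s$ we get

$$
w_c\ge\ell+\nu w_{f'},\qquad (B+1)(w_b-q_b)\ge B(w_a-q_b),
$$

$$
2w_a\ge q_a+w_f+\mu(B+1)(w_b-w_a)\ge q_a+w_f+\mu(q_b-w_a).
$$

Therefore $(2+\mu)(w_a-q_b)\ge q_a-2q_b+w_f>0$, and both $w_a$ and $w_b$ exceed $q_b$. Thus $w_a,w_b,w_c>\ell-H>\tau$, and $w_j=T_j(w)$ for these three commodities. This proves (a). Only commodity $n$ can attain the minimum, and $w_n\ge T_n(w)=\ell_{N+1}$, which proves (b).

From $B\,D_w(w_b,w_a)=w_b-q_b>0$ we get $w_a>w_b$. If $w_a\ge w_f$, then $w_a=T_a(w)\le q_a<-\varepsilon$, which is impossible. So $w_a<w_f$, and in the same way $w_c<w_{f'}$. The three equations now read

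$$
w_c=\ell+\nu w_{f'},\qquad w_b=\ell+\frac{B(\xi-1)}{B+1},\tag{3.2}
$$

$$
2w_a=q_a+w_f-\mu(B+1)\int_{w_b}^{w_a}\rho_w .\tag{3.3}
$$

By (3.3), $2\xi\le B+3+\varepsilon<2H$. So $w_a,w_b,w_c$ lie in $(\ell-H,\ell+H)$.

These intervals are disjoint for different switches, and they lie between $\tau$ and $-\varepsilon$. For $w_b<t<w_a$, the set in the definition of $\rho_w(t)$ is therefore $K_i\cup\{c\}$ if $t<w_c$, and $K_i$ otherwise. The integral in (3.3) thus equals $\rho_i\Delta+\kappa\chi$, where

$$
\Delta=w_a-w_b=\frac{\xi+B}{B+1},\qquad \chi=\min\{\Delta,\max\{0,w_c-w_b\}\}.
$$

Substitution in (3.3) gives $\chi/\nu=(2+\mu\rho_i)(1-\xi)+w_f$. The constant $B$ was chosen so that $\nu(2+\mu\rho_i)=B/(B+1)$. With (3.2) we obtain

$$
\chi=\ell-w_b+\nu w_f=(w_c-w_b)+\nu(w_f-w_{f'}).\tag{3.4}
$$

The inequality $\chi\ge0$ is equivalent to $\xi\le1+w_f/(2+\mu\rho_i)$, and $\chi\le\Delta$ is equivalent to $\xi\ge\nu w_f$. Hence $-\varepsilon\le\xi\le1+\varepsilon$.

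If $w_f>w_{f'}$, then $\chi>w_c-w_b$ by (3.4). This forces $\chi=0$, so $\xi=1+w_f/(2+\mu\rho_i)\ge1-\varepsilon$. If $w_f<w_{f'}$, then $\chi<w_c-w_b$. This forces $\chi=\Delta$, so $\xi=\nu w_f\le\varepsilon$. □

A switch thus responds to an arbitrarily small difference between its sensors. We next show that a sensor can read an output, whatever the other switches do.

**Lemma 3.3.** There are numbers $E_1,\dots,E_{N+1}\in[0,Q]$, not depending on the upper rows of $(q,C)$, such that for every $w$ as in lemma 3.2, every $k\le N+1$ and every $s$ with $|s|\le\varepsilon$,

$$
\rho_+\xi_k-(\rho_+-\rho_-)-2\varepsilon\ \le\ E_k+D_w(s,w_{a_k})\ \le\ \rho_+\xi_k+2\varepsilon .
$$

Proof. Define $w^0$ by $w^0_j=0$ for $j\in U$, $w^0_{a_i}=\ell_i$, $w^0_{c_i}=\ell_i$ and $w^0_{b_i}=\ell_i-B_i/(B_i+1)$. Put $E_k=\int_{\ell_k}^0\rho_{w^0}$. By lemma 3.2 and (3.2), $-\varepsilon\le w_j-w_j^0\le1+\varepsilon$ for all $j\in I_n$. Hence

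$$
\rho_{w^0}(t+\varepsilon)\le\rho_w(t)\le\rho_{w^0}(t-1-\varepsilon).
$$

We integrate from $w_{a_k}=\ell_k+\xi_k$ to $0$. Since $0<\rho_{w^0}\le\rho_+$ everywhere and $\rho_{w^0}\ge\rho_-$ on the negative axis,

$$
E_k-(\xi_k+\varepsilon)\rho_+\ \le\ -D_w(0,w_{a_k})\ \le\ E_k+(1+\varepsilon-\xi_k)\rho_+-\rho_- .
$$

Replacing the first argument $0$ by $s$ changes $D_w$ by at most $\varepsilon$. □

## 4. The number of steps

Let $n=5N+R+3$ with $N,R\ge1$. Besides the sensors there are then $R+2$ upper commodities $d_0,\dots,d_{R+1}$, which we call *markers*. Put $\eta=\varepsilon/(6Q)$ and

$$
t_r=\frac{\eta\rho_-}{3}\Big(1+\frac r{R+1}\Big),\qquad r=0,\dots,R+1 .
$$

Marker $d_r$ has a zero row in $C$ and $q_{d_r}=t_r$.

Let $\sigma_r=(-1)^r(m+1)^r$ for $1\le r\le R+1$, and $\sigma_0=\sigma_{R+2}=0$. Put $h_r=\sigma_{r+1}-\sigma_r$ for $r=0,\dots,R+1$, and $\zeta=\eta/\sum_r|h_r|$. Both sensors of switch $i$ read output $i+1$, but they are linked to different markers:

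$$
C_{f_ia_{i+1}}=C_{f_i'a_{i+1}}=\eta,\qquad C_{f_id_r}=\zeta\max(h_r,0),\qquad C_{f_i'd_r}=\zeta\max(-h_r,0),
$$

$$
q_j=\eta E_{i+1}-\sum_rC_{jd_r}t_r\qquad\text{for } j=f_i,f_i' .
$$

The other entries in these rows are zero. A sensor has row sum at most $2\eta$ and $|q_j|\le\eta(Q+1)$. So (3.1) holds, and we have a switching network.

**Lemma 4.1.** Let $w$ be a state of this network with $\min_jw_j\le\ell_{N+1}+1$, and let $1\le i\le N$.

(a) If $\xi_{i+1}\le\varepsilon$, then $w_{f_i}<t_0$. If $\xi_{i+1}\ge1-\varepsilon$, then $w_{f_i}>t_{R+1}$.

(b) Suppose that $w_{f_i}=t_k$ with $1\le k\le R+1$. Then $\xi_i\le\varepsilon$ if $k$ is odd, and $\xi_i\ge1-\varepsilon$ if $k$ is even.

Proof. Write $f=f_i$ and $f'=f_i'$. By lemma 3.2(a), $w_{d_r}=t_r$. Keeping $w$ fixed, define

$$
\varphi(s)=\eta\big(E_{i+1}+D_w(s,w_{a_{i+1}})\big)+\sum_rC_{fd_r}\big(D_w(s,t_r)-t_r\big),
$$

and define $\psi(s)$ in the same way with $f'$ in place of $f$. Both functions are decreasing. By lemma 3.2(a), $w_f=\varphi(w_f)$ and $w_{f'}=\psi(w_{f'})$.

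For $|s|\le\varepsilon$ the sum over $r$ is at most $3\eta\varepsilon$ in absolute value. So lemma 3.3 gives $w_f\le6\eta\varepsilon$ if $\xi_{i+1}\le\varepsilon$, and $w_f\ge\eta(\rho_--6\varepsilon)$ if $\xi_{i+1}\ge1-\varepsilon$. Since $6\varepsilon<\rho_-/3$, this proves (a).

For (b) we use the identity

$$
D_w(s,t)-t=-s+\int_t^{\max(s,t)}(1-\rho_w).
$$

As $\sum_rh_r=0$ and $\sum_{r<l}h_r=\sigma_l$, it yields

$$
\varphi(t_k)-\psi(t_k)=\zeta\sum_{r<k}h_r\int_{t_r}^{t_k}(1-\rho_w)=\zeta\sum_{l=1}^k\sigma_l\int_{t_{l-1}}^{t_l}(1-\rho_w).
$$

The intervals $[t_{l-1},t_l]$ have equal length, and $m^{-1}\le1-\rho_w\le1$ wherever the other sensors may be. Since $\sum_{l=1}^{k-1}(m+1)^l<(m+1)^k/m$, the last term dominates, and the sum has sign $(-1)^k$.

If $w_f=t_k$, then $w_f-\psi(w_f)=\varphi(t_k)-\psi(t_k)$ has sign $(-1)^k$. The function $s-\psi(s)$ is strictly increasing and vanishes at $w_{f'}$. Hence $w_f-w_{f'}$ has sign $(-1)^k$, and lemma 3.2(c) applies. □

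**Theorem 4.2.** Let $n=5N+R+3$ with $N,R\ge1$, let $m\ge2$, and let $v$ be an interior point of $S^n$. There is a Cobb-Douglas economy with $n+1$ commodities and $n+1$ consumers in which, under each of the three rules, every polygonal path of admissible points from $v$ to a terminal point has at least $R^N$ segments. Hence none of the three algorithms, started at $v$ with grid size $m^{-1}$, stops in fewer than $R^N$ pivot steps.

Proof. Take the economy of the network just described, and consider such a path. By lemma 2.5, formula (2.6) turns it into a continuous path of states. At the start $\min_jw_j>0$, and at the end $w_n=T_n(w)=\ell_{N+1}$. So there is a last moment at which $\min_jw_j=\ell_{N+1}+1$. We keep only the part of the path from that moment on. Lemmas 3.2 and 4.1 apply throughout this part, and $\xi_{N+1}$ moves from 1 to 0.

Call a time interval a *crossing* of $\xi_i$ if $\xi_i\le\varepsilon$ at one of its ends and $\xi_i\ge1-\varepsilon$ at the other. During a crossing of $\xi_{i+1}$, the coordinate $w_{f_i}$ passes from one side of $[t_0,t_{R+1}]$ to the other, by lemma 4.1(a). It therefore takes the values $t_1,\dots,t_{R+1}$ at a monotone sequence of times. By lemma 4.1(b), consecutive times in this sequence bound a crossing of $\xi_i$. Thus each crossing of $\xi_{i+1}$ contains $R$ crossings of $\xi_i$ with disjoint interiors. By induction $\xi_1$ has $R^N$ crossings with disjoint interiors.

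Truncate $\xi_1$ to the interval $[\varepsilon,1-\varepsilon]$. The resulting function has total variation at least $R^N(1-2\varepsilon)$. On the other hand, $w_{d_0}=t_0$ and (2.6) give

$$
\xi_1=\delta^{-1}(u_{a_1}-u_{d_0})+t_0-\ell_1 ,
$$

which is affine in $x$. So the truncated function is monotone on each segment, and varies there by at most $1-2\varepsilon$. There are therefore at least $R^N$ segments. The last assertion follows because, by lemma 2.4, the algorithms stay in the interior of $S^n$. □

If $v$ is rational, all data of this economy are rational, with length polynomial in $n$, $\log m$ and the length of $v$. The construction uses exact identities and many zero coefficients, but the conclusion survives perturbation.

**Corollary 4.3.** The conclusion of theorem 4.2 holds for every function whose values at the grid points are close enough to those of $z$. In particular it holds for a nonempty open set of Cobb-Douglas economies in which all shares and endowments are positive.

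Proof. Otherwise there is a sequence of functions converging to $z$ at the grid points, each having a path with fewer than $R^N$ segments. Their piecewise linear approximations converge uniformly to $\bar z$. Along a subsequence the rule and the number of segments are constant, and the endpoints of the segments converge. The conditions of definition 2.1 are preserved in the limit. So the limit path contradicts theorem 4.2. The finitely many strict inequalities $z_k(y)>z_j(y)$ in the proof of lemma 2.4 also survive a small perturbation, so the algorithms still stay in the interior. □

**Corollary 4.4.** For fixed $m\ge2$ and any choice of interior starting points, the worst-case number of pivot steps of each of the three algorithms on Cobb-Douglas economies is at least $n^{(1/5-o(1))n}$. Under nondegeneracy or lexicographic pivoting it is at most $n^{(1+o(1))n}$.

Proof. For the lower bound take $N=\lfloor(1-1/\ln n)\,n/5\rfloor$, so that $R\ge n/\ln n-3$.

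For the upper bound, each set $A(s,\gamma(s))$ of DLT is determined by an ordering of the commodities and two cut points, and is divided into at most $m^n$ simplices. The same holds, with one cut point, for the sets used by the $(n+1)$-ray algorithm. No simplex is traversed twice, so there are at most $n^2(n+1)!\,m^n$ steps. □

In the algorithm as stated by DLT, every pivot step is preceded by a function evaluation, except after a decrease of the dimension. Each decrease is matched by an earlier increase, which is followed by an evaluation. So this algorithm, which does not store earlier labels, makes at least $R^N/2$ function evaluations.

Multiplying all endowments by a constant does not change the paths. The excess demand at $v$ can therefore be made large enough to fail any given accuracy test.

## 5. The computation of a complete simplex

Theorem 4.2 leaves open whether some other path, or a method without paths, reaches a complete simplex quickly. To settle this we connect the switches along an arbitrary directed graph.

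A *threshold game* is given by a directed graph on $\{1,\dots,N\}$ and a rational threshold $t_*\in(0,1)$. Let $J_i$ be the set of predecessors of node $i$. A vector $\pi\in[0,1]^N$ is an *$\varepsilon_0$-equilibrium* if for all $i$

$$
\pi_i\le\varepsilon_0\ \text{ when }\sum_{k\in J_i}\pi_k>t_*+\varepsilon_0,\qquad
\pi_i\ge1-\varepsilon_0\ \text{ when }\sum_{k\in J_i}\pi_k<t_*-\varepsilon_0 .
$$

Papadimitriou and Peng (2021, theorem 4.7) proved that there is a constant $\varepsilon_0\in(0,1)$ for which finding an $\varepsilon_0$-equilibrium is PPAD-hard.

**Theorem 5.1.** Fix $m\ge2$, and triangulate $S^n$ by the V-triangulation with grid size $m^{-1}$ and with $v$ the barycenter. It is PPAD-hard to find a complete simplex of a given Cobb-Douglas economy with rational data. This holds already for the economies of networks, which always have one. Computing a terminal point under any of the three rules is PPAD-hard as well.

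Proof. Given a threshold game, take $n=\lceil10N^2/\varepsilon_0\rceil$, so that $n\ge5N+1$ and $\varepsilon=1/(100(n+1))$. Put $\eta=\varepsilon/(3NQ)$. We complete table 1 by setting, for $i=1,\dots,N$,

$$
q_{f_i}=\eta\rho_+t_*,\qquad q_{f_i'}=\eta\sum_{k\in J_i}E_k,\qquad C_{f_i'a_k}=\eta\quad(k\in J_i).
$$

All other data of the upper commodities are zero. Then (3.1) holds, so this is a switching network. Its economy can be written down in polynomial time, and has a complete simplex by lemma 2.4.

From a complete simplex, a terminal point for rule 1 is obtained by linear programming. So let $x$ be a terminal point for any of the rules, and let $w$ be given by (2.6). By lemma 2.5, $w=T(w)$. In particular $w_n=\ell_{N+1}$, and lemmas 3.2 and 3.3 apply.

Let $\pi_i$ be the point of $[0,1]$ nearest to $\xi_i$, so that $|\pi_i-\xi_i|\le\varepsilon$. We have

$$
w_{f_i}=\eta\rho_+t_*,\qquad w_{f_i'}=\eta\sum_{k\in J_i}\big(E_k+D_w(w_{f_i'},w_{a_k})\big).
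$$

By (2.1), $1-\rho_-/\rho_+\le(3N+1)/(n+1)$. Since $\rho_+\ge1/2$, lemma 3.3 gives

$$
\Big|\frac{w_{f_i'}}{\eta\rho_+}-\sum_{k\in J_i}\pi_k\Big|\le N\Big(\frac{3N+1}{n+1}+5\varepsilon\Big)\le\frac{5N^2}{n+1}<\varepsilon_0 .
$$

If $\sum_{k\in J_i}\pi_k>t_*+\varepsilon_0$, then $w_{f_i'}>w_{f_i}$, and $\pi_i\le\varepsilon$ by lemma 3.2(c). If the sum is less than $t_*-\varepsilon_0$, then $w_{f_i'}<w_{f_i}$ and $\pi_i\ge1-\varepsilon$. As $\varepsilon\le\varepsilon_0$, the vector $\pi$ is an $\varepsilon_0$-equilibrium. □

Both theorems concern a single grid. The economies are adapted to $v$ and $m$, and their coefficients differ widely in size, so there is no conflict with the good performance that DLT observed. The grid size 1 is excluded because all grid points other than $v$ then lie on the boundary, where Cobb-Douglas demand is not finite. We do not know the exact constant, between $1/5$ and $1$, in the exponent of corollary 4.4.
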